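\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}

\title{Universality of the replica formula for matrix compressed sensing\\ at sublinear rank}
\author{Claude}
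\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $M\times P$ matrix of rank $R$, whose two factors have i.i.d.\ centred entries of unit variance, is observed through order $R(M+P)$ linear projections followed by a scalar channel. Sch\"ulke, Schniter and Zdeborov\'a predicted the free entropy of this problem for Gaussian projections and found that it does not depend on the rank. We prove their formula for $M\asymp P$ and $R=o(M)$, and show that it holds far beyond Gaussian projections. It is enough that the measurement matrices be i.i.d., isotropic, of Frobenius norm tending to one and of operator norm $o(\sqrt R)$, and that the channel satisfy a continuity and growth condition.

The condition on the operator norm is automatic when $R\to\infty$. One formula therefore gives the mutual information for matrix completion, rank-one projections and random coefficients in an arbitrary orthonormal basis at diverging rank, and for Gaussian or Pauli measurements at any sublinear rank. No incoherence is assumed, and first-order phase transitions are included. The results concern the Bayes optimal estimator and make no claim on efficient algorithms.

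\medskip\noindent\textbf{Keywords:} matrix compressed sensing, matrix completion, structured operators, generalized bilinear models, Bayesian inference, replica formula, universality.
\end{abstract}

\section*{Introduction}

Chapter 7 of Sch\"ulke's thesis \cite{thesis}, published as \cite{ssz}, analyses matrix compressed sensing with the replica method. Its equations are the same for every rank, and they coincide with those proposed in \cite{kkmsz} for a matrix whose entries are observed directly. The two operators could hardly differ more: one mixes all the entries, the other mixes none. Chapter 5 of the thesis reports, for vector signals, that subsampled Fourier and Hadamard operators work as well as Gaussian ones. These observations raise a question: on which properties of the operator does the free entropy depend at all? We show that at diverging, sublinear rank, for independent and normalized measurements, isotropy alone determines it.

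\subsection*{Organization of the paper}
Section \ref{sec:setting} gives the setting, the results and the existing work. Section \ref{sec:cavity} proves that the posterior law of a new projection is Gaussian. Section \ref{sec:asym} deduces the formula. Section \ref{sec:case} treats Gauss--Bernoulli factors with Gaussian noise. Appendix \ref{app} removes the smoothness assumptions used in the proofs.

\subsection*{Main contributions}
\begin{itemize}
\item Theorem \ref{thm:main} proves the replica formula for $R=o(M)$, for all centred priors of unit variance, all admissible channels and all ensembles satisfying (\ref{eq:ens}). In particular, matrix compressed sensing and matrix completion have the same limiting mutual information when $1\ll R\ll M$. Neither restriction on the rank can be dropped for completion.
\item Corollaries \ref{cor:mmse} and \ref{cor:case} give the optimal error. For Gauss--Bernoulli factors and Gaussian noise, the counting bound is the exact threshold for stable recovery in all these ensembles.
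\item The proof needs no Gaussianity of the operator. It shows that the posterior mean of the factors is close to a Lipschitz function of the signal and the noise, that projections of the product of such factors are Gaussian, and that Bayes optimality then forces the whole posterior of a projection to be Gaussian.
\end{itemize}

\section*{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, and $A\cdot B=\Tr A^\top B$. The trace divided by the dimension is $\tr$. Brackets $\langle\cdot\rangle$ denote posterior averages. Distances between laws are bounded-Lipschitz distances. The letters $G$ and $Z$ denote standard Gaussian variables, vectors or matrices.

\section{Matrix compressed sensing with isotropic operators}\label{sec:setting}

\subsection{Setting}
Put $N=MP$ and $d=R(M+P)$. All limits are taken as $M\to\infty$ with
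\begin{equation}\label{eq:scale}
\frac{M}{M+P}\to\gamma_U\in(0,1),\qquad \frac RM\to0,\qquad \frac Ld\to\alpha\in(0,\infty),
\end{equation}
where $L$ is the number of measurements. We set $\gamma_V=1-\gamma_U$. The rank may stay bounded. Note that $d/N\to0$.

\paragraph{The signal.} It is $X=UV^\top/\sqrt R$, where $U\in\RR^{M\times R}$ and $V\in\RR^{P\times R}$ have independent entries with fixed laws $p_U$ and $p_V$ of mean zero and variance one.

\paragraph{The operator.} The projections are $z_l=A_l\cdot X$. The $A_l$ are known, independent of the signal, and i.i.d.\ copies of a random matrix $A$ such that
\begin{equation}\label{eq:ens}
\E(A\cdot B)^2=\frac{\|B\|_F^2}{N}\ \text{ for all }B,\qquad \|A\|_F\to1,\qquad \frac{\|A\|_\op^2}{R}\to0 ,
\end{equation}
the limits being in probability. The first condition is called \emph{isotropy}.

\paragraph{The sensing channel.} We observe $y_l\sim W(\cdot|z_l)$, independently, in a Polish space. The fixed channel $W$ is assumed \emph{admissible}. This means that $z\mapsto W(\cdot|z)$ is almost everywhere continuous in total variation, and that for some probability measure $\nu$ the function $\KL(W(\cdot|z)\|\nu)$ is almost everywhere continuous and at most $C(1+z^2)$. Examples are $z+\sqrt\Delta G$, $|z+\sqrt\Delta G|$, and noisy or noiseless quantizers with finitely many intervals.

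We also allow partial information on the signal, in the form $Y^\lambda=\sqrt{\lambda d/N}\,X+Z$ with $\lambda\ge0$. The original problem is $\lambda=0$.

\begin{example}[Ensembles satisfying (\ref{eq:ens})]
For any rank, $\sqrt N A$ may have i.i.d.\ entries from a fixed law of mean zero and variance one. For $M=P=2^k$, $\sqrt M A$ may be a uniformly chosen real Pauli matrix in $\{I,\sigma_x,\sigma_z,\sigma_x\sigma_z\}^{\otimes k}$. If $R\to\infty$, then $A$ may be $ab^\top$ with independent isotropic unit vectors $a,b$, or a uniformly chosen element of \emph{any} orthonormal basis of $\RR^{M\times P}$. The canonical basis gives matrix completion. Other bases give subsampled cosine, Hadamard or wavelet transforms.
\end{example}

\subsection{Results}
The formula involves only scalar problems. For $u\sim p_U$, let
\[
i_U(r)=I(u;\sqrt r\,u+G),\qquad \Lambda_U(q)=\sup_{r\ge0}\Big\{i_U(r)-\frac r2(1-q)\Big\},
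\]
and define $i_V,\Lambda_V$ likewise. For $v\in[0,1]$, let
\[
j(v)=I(z;y\,|\,\omega),\qquad \omega\sim\NN(0,1-v),\quad z=\omega+\sqrt v\,G,\quad y\sim W(\cdot|z).
\]
The replica potential on $[0,1]^2$ is
\[
\Phi(q_U,q_V)=\alpha j(v)+\frac\lambda2v+\gamma_U\Lambda_U(q_U)+\gamma_V\Lambda_V(q_V),\qquad v=1-q_Uq_V .
\]

\begin{theorem}\label{thm:main}
In the setting above, for every $\lambda\ge0$,
\[
\frac1d\,I\big(X;y_1,\dots,y_L,Y^\lambda\,\big|\,A_1,\dots,A_L\big)\longrightarrow\min_{[0,1]^2}\Phi .
\]
\end{theorem}

At $\lambda=0$, with $\hat m=2j'(v)$, the stationary points of $\Phi$ satisfy
\[
q_U=1-2i_U'(\alpha q_V\hat m/\gamma_U),\qquad q_V=1-2i_V'(\alpha q_U\hat m/\gamma_V).
\]
These are the Bayes optimal state evolution equations of \cite{thesis,ssz}.

Let $\MMSE(\lambda)=\E\|X-\langle X\rangle\|_F^2/N$, and let $v_*$ be the smallest value of $1-q_Uq_V$ among the minimizers of $\Phi$ at $\lambda=0$.

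\begin{corollary}\label{cor:mmse}
In the same setting, $\lim_{\lambda\downarrow0}\limsup_M|\MMSE(\lambda)-v_*|=0$. If the channel adds independent noise of finite variance, then $\MMSE(0)\to v_*$ at every $\alpha$ where $\min\Phi$ is differentiable in $\alpha$. This covers all but countably many $\alpha$, and every $\alpha$ with a unique minimizer.
\end{corollary}

Both restrictions on the rank are needed. Consider completion from one-bit measurements. If $R\asymp M$ and $y=\operatorname{sign}z$, the information is at most $N\log2=O(d)$ for every $\alpha$, while for Gaussian priors $\min\Phi\to\infty$ as $\alpha\to\infty$. If $R=1$ and $\alpha$ is small, most observed entries share no row or column. The normalized information is then $\alpha I(uv;y)+o(\alpha)$ instead of $\alpha j(1)+o(\alpha)$, and the two differ for a suitable threshold.

\subsection{Existing work}
Recovery from few entries, or from few coefficients in a basis, is understood up to constants or logarithms \cite{kmo,gross,liu}. Exact formulas for the mutual information were proved for vector signals and matrices with independent entries in \cite{rp,bkmmz}. For structured operators, \cite{dsl,wzf} prove universality of convex estimators and of message passing, but not of the Bayes optimal estimator.

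The closest result is that of Xu, Maillard, Zdeborov\'a and Krzakala \cite{xmzk}. They treat rotationally invariant signals of proportional rank, and assume a central limit theorem for $A\cdot B$ that is uniform over all $B$ in an operator-norm ball. This assumption fails for entry sampling and for Pauli matrices. At proportional rank, the formula of \cite{kkmsz} is known to be inexact \cite{mkmz}; see \cite{he} for recent algorithms in that regime.

For Gaussian denoising of the whole matrix, the formula is known at fixed rank \cite{miolane,bmm,cmx}. In the symmetric case it was conjectured at all sublinear ranks in \cite{pbm} and proved for slowly growing ranks in \cite{bkr}. We need the rectangular version, and include a proof (Proposition \ref{prop:den}).

Several ideas below are borrowed. Regularization by a weak Gaussian side channel is standard. Deriving a replica formula from a conditional central limit theorem is the strategy of \cite{rp}. The path used in Proposition \ref{prop:den} is that of \cite{bmm}, and the use of tangent planes follows \cite{cmx}.

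\section{Cavity analysis}\label{sec:cavity}

\subsection{An augmented model}
Until the end of Section \ref{sec:lower} we assume that the model is \emph{smooth}:
\begin{itemize}
\item $\|A\|_F=1$;
\item $p_U$ and $p_V$ are images of $\NN(0,1)$ under bounded $C^2$ functions with two bounded derivatives;
\item $y\in[0,1]$ has a density $W(y|z)$ whose logarithm is bounded and $C^2$, with bounded derivatives of orders one and two.
\end{itemize}
By inverting the distribution function we can write $y=\varphi(z,w)$ with $w$ uniform, where $\varphi$ has bounded derivatives of orders one and two. Each measurement carries a bounded amount of information.

The function $j$ is then $C^1$, nondecreasing and concave (see \cite{bkmmz}). Indeed, let $\omega_q$ be a Brownian motion and $p_q(y)$ the density of $y\sim W(\cdot|\omega_1)$ given $\omega_q$. It\^o's formula gives $j'(1-q)=\frac12\E\int(\partial_\omega p_q)^2/p_q\,\mathrm dy$, and the integrand is a convex function of the martingale $(p_q,\partial_\omega p_q)$.

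Write $x=(U,V)\in\RR^d$. A projection is a quadratic form in $x$:
\[
z=A\cdot X=\tfrac12x^\top Kx,\qquad K=\frac1{\sqrt R}\begin{pmatrix}0&A\otimes I_R\\ A^\top\otimes I_R&0\end{pmatrix}.
\]
We have $\Tr K=0$ and $\|K\|_F^2=2$, and (\ref{eq:ens}) gives
\begin{equation}\label{eq:K}
\E\|K\|_\op^2\to0,\qquad \E(K\cdot B)^2\le\frac{2\|B\|_F^2}{N},\qquad \E K^2\preceq\frac Cd\,I .
\end{equation}
We use the standard fact that $\|U\|_\op+\|V\|_\op$ is at most $C\sqrt M$ up to a sub-Gaussian deviation of order one.

Fix small $\kappa,\eta>0$ and a smooth step $\chi:\RR\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The augmented model has four parameters: $t\in\{0\}\cup[\kappa,\frac12]$, $\eps\in[\eta,1]$, and deterministic positive semidefinite operators $\Sigma$ on $\RR^N$ and $S$ on $\RR^d$, of bounded norm. The \emph{pool} $\A$ consists of a Poisson number, of mean $2\alpha d$, of copies $A_l$ of $A$. The data $D$ consist of independent uniform labels $\beta_l\in[0,1]$ and of
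\begin{equation}\label{eq:data}
y_l\sim W\Big(\cdot\,\Big|\,\chi\big(\tfrac{t-\beta_l}{\kappa}\big)z_l\Big),\qquad \sqrt{d/N}\,\Sigma^{1/2}X+Z,\qquad S^{1/2}x+Z',\qquad \sqrt\eps\,x+G .
\end{equation}
Only the measurements with $\beta_l<t$ carry information. Given $\A$, both $x$ and $D$ are functions of one standard Gaussian vector $\xi$. We write $\E_\xi$ for the expectation given $\A$. Constants $C$ do not depend on $M$.

Let $F(t,\Sigma,S,\eps)=I(x;D|\A)/d$. Let $m=(\hat U,\hat V)$ and $\Gamma$ be the posterior mean and covariance of $x$. For a fresh matrix $A$, let $\mu_A$ be the posterior law of $z=A\cdot X$, let $\omega$ be its mean, and put $v(A)=\E[(z-\omega)^2|A]$. Increasing $t$ amounts to adding measurements of full strength at rate $2\alpha d$. Hence
\begin{equation}\label{eq:dt}
\partial_tF=2\alpha\,\E\,\iota(\mu_A)\qquad(\kappa\le t\le\tfrac12),
\end{equation}
where $\iota(\mu)$ is the mutual information of the channel $W$ with input law $\mu$. It is Lipschitz in $\mu$.

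We use the following facts on an observation $S^{1/2}T+Z$ of a random vector $T$, in the presence of other data \cite{rpd}. The information is concave in $S$, with gradient half the expected posterior covariance of $T$. This covariance is nonincreasing in $S$. Moreover $\partial_\eps\E\Tr\Gamma=-\E\|\Gamma\|_F^2$.

The function $\varrho(\eps)=\E\Tr\Gamma/d+\E v(A)$ is nonincreasing, with values in $[0,2]$. Call the parameters \emph{$C_0$-regular} if
\[
\varrho(\eps)-\varrho(\eps+s)\le C_0s\qquad\text{for all }s>0 .
\]
By the rising sun lemma, for each $(t,\Sigma,S)$ the other values of $\eps$ have measure at most $2/C_0$. At regular parameters $\E\|\Gamma\|_F^2\le C_0d$, and (\ref{eq:K}) gives
\begin{equation}\label{eq:fact}
\E\big(\omega-\tfrac12m^\top Km\big)^2=\tfrac14\E(K\cdot\Gamma)^2\le C_0\,d/N\to0 .
\end{equation}

The goal of this section is the following statement. Since it concerns arbitrary sequences, it holds uniformly over $C_0$-regular parameters.

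\begin{proposition}\label{prop:cav}
Along any sequence of $C_0$-regular parameters, the distance between $\mu_A$ and $\NN(\omega,v(A))$ tends to zero in probability. So does the distance between the law of $\omega$ given $A$ and $\NN(0,1-v(A))$. Consequently
\[
\E\,\iota(\mu_A)=\E\,j(v(A))+o(1).
\]
\end{proposition}

\subsection{Step 1: the posterior mean is almost Lipschitz}
Call a $C^2$ map $\Psi(\xi)$ \emph{$c$-tame} if it is centred and $c$-Lipschitz, and if the Hessians $H_k$ of its coordinates satisfy everywhere
\begin{equation}\label{eq:tame}
\Big\|\sum_kp_kH_k\Big\|_F\le c\,|p|\ \text{ for all vectors }p,\qquad \Big\|\sum_kH_k^2\Big\|_\op\le c^2 .
\end{equation}
The maps $x$ and $h=\eps x+\sqrt\eps\,G$ are tame.

\begin{lemma}\label{lem:lip}
Assume $C_0$-regularity. For every $\delta>0$ there is $c$ such that the following holds for large $M$, with probability at least $1-\delta$ over $\A$. There is a $c$-tame map $\tilde m=(\tilde U,\tilde V)$ with
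\[
\E_\xi|m-\tilde m|^2\le\delta d,\qquad \|\tilde U\|_\op+\|\tilde V\|_\op\le C\sqrt M ,
\]
where $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
\emph{(i) Good pools.} Let $O_s=\sqrt s\,x+Z''$ be an observation with fresh noise, and let $\mmse(\cdot)$ be the unnormalized minimal error on $x$ given $\A$. For large $C_1$, with probability at least $1-\delta$, the pool has size at most $C_1d$ and satisfies
\begin{equation}\label{eq:good}
\mmse(D)-\mmse(D,O_s)\le C_1\sqrt s\,d\quad(0<s\le1),\qquad \E_\xi\sup_{|e|\le\sqrt d}\sum_l|e^\top K_lx|\le C_1d .
\end{equation}
The first bound follows from regularity and Markov's inequality at dyadic $s$. For the second, isotropy gives $\E_A|e^\top Kx|\le|e|(\|U\|_\op+\|V\|_\op)/\sqrt{RN}$, which is of order one. By symmetrization and contraction, the expected supremum of the centred sum is at most $C\sqrt d\,\E|\sum_l\pm K_lx|\le Cd$, with independent signs. Markov's inequality applies again. We fix such a pool.

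\emph{(ii) An information inequality.} For any random variables $\mathcal Y,\mathcal T$ defined jointly with $x$,
\begin{equation}\label{eq:cheap}
\mmse(\mathcal Y,O_s)\le\mmse(\mathcal Y,\mathcal T)+\frac2s\,I(x;\mathcal T|\mathcal Y).
\end{equation}
Indeed, $I(x;O_s|\mathcal Y)-I(x;O_s|\mathcal Y,\mathcal T)=I(O_s;\mathcal T|\mathcal Y)\le I(x;\mathcal T|\mathcal Y)$. By the I-MMSE relation, the first term on the left is at least $\frac s2\mmse(\mathcal Y,O_s)$, and the second is at most $\frac s2\mmse(\mathcal Y,\mathcal T)$.

\emph{(iii) Blurring the data.} View $D$ as a Euclidean vector, and let $D_\sigma$ be $D$ plus independent Gaussian noise of variance $\sigma^2\le1$. Then
\[
I(x;D|D_\sigma)\le C\sigma d .
\]
To see this, note that the blocks of (\ref{eq:data}) are independent given $x$. It suffices to bound, for each block, the divergence between its law given $x$ and its blurred value, and a reference law that depends only on the blurred value. For a block $T+Z$, take as reference the conditional law when $T=0$. The divergence is at most $\sigma^2|T|^2/2$. For a block $(\beta_l,y_l)$, take the conditional law when the block is uniform on the square. By Jensen's inequality, the divergence is at most the expected difference of the log-density given $x$ at the true point and at a reference sample. This log-density is bounded and $C(1+|z_l|)$-Lipschitz, and the two points are at mean distance $O(\sigma)$.

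Put $\mathcal T=(D_\sigma,O_s)$ and $\hat x(\mathcal T)=\E[x|\mathcal T]$. By (\ref{eq:cheap}),
\begin{equation}\label{eq:blur}
\E|x-\hat x(\mathcal T)|^2\le\mmse(D)+C\sigma d/s .
\end{equation}

\emph{(iv) Stability.} We claim that for every $\delta_1>0$ there is $r>0$ such that
\begin{equation}\label{eq:stab}
\E|m(\xi)-m(\xi')|^2\le\delta_1^3d
\end{equation}
for every coupling of two standard Gaussian vectors with $|\xi-\xi'|\le r\sqrt d$ almost surely.

Primes denote quantities built from $\xi'$, with fresh noises in $\mathcal T'$. We have $|x-x'|\le Cr\sqrt d$ and $z_l-z_l'=\frac12(x-x')^\top K_l(x+x')$. Hence (\ref{eq:good}) gives $\E\sum_l|z_l-z_l'|\le Crd$. Also $\E\|X-X'\|_F^2\le Cr^2N$. Since $|y_l-y_l'|\le1$, it follows that $\E|D-D'|^2\le Crd$. Comparing the law of $\mathcal T'$ given $(\xi,\xi')$ with the Gaussian law centred at $(D,0)$, we get
\[
I(x;\mathcal T'|D)\le(Cr/\sigma^2+s)\,d .
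\]
Now apply (\ref{eq:cheap}) with $\sqrt s$ in place of $s$, together with (\ref{eq:good}):
\[
\mmse(D,\mathcal T')\ge\mmse(D)-C\Big(s^{1/4}+\frac{r}{\sigma^2\sqrt s}\Big)d .
\]
Both $m(\xi)$ and $\hat x(\mathcal T')$ are estimators of $x$ based on $(D,\mathcal T')$. By (\ref{eq:blur}), their errors are at most $\mmse(D)+C(\sigma/s+r)d$. Choose $s$, then $\sigma$, then $r$ small. Both errors are then within an arbitrarily small multiple of $d$ of the minimal one. By Pythagoras' theorem, $\E|m(\xi)-\hat x(\mathcal T')|^2/d$ is arbitrarily small. The same holds for $m(\xi')$, by the case of the identical coupling. This proves (\ref{eq:stab}).

\emph{(v) Extension.} Let $\mathcal B$ be the closed symmetric set of pairs with $|\xi-\xi'|\le r\sqrt d$ and $|m(\xi)-m(\xi')|\ge\delta_1\sqrt d$. Given any coupling, we can restrict it to $\mathcal B$, symmetrize it, and put the missing mass on the diagonal. By (\ref{eq:stab}), every coupling therefore gives mass at most $\delta_1$ to $\mathcal B$.

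By the Strassen--Kellerer theorem \cite{kellerer}, the largest such mass equals the infimum of $\PP(E_1)+\PP(E_2)$ over sets such that every pair in $\mathcal B$ has $\xi\in E_1$ or $\xi'\in E_2$. So there is a set $E$ of probability at least $1-2\delta_1$ that contains no pair of $\mathcal B$. Since $|m|\le C\sqrt d$,
\[
|m(\xi)-m(\xi')|\le\delta_1\sqrt d+c_1|\xi-\xi'|\quad\text{on }E,\qquad c_1=2C/r .
\]
On a maximal $(\delta_1\sqrt d/c_1)$-separated subset of $E$, the map $m$ is $2c_1$-Lipschitz. Its Kirszbraun extension is within $4\delta_1\sqrt d$ of $m$ on $E$. Project this extension on the convex set $\{\|U\|_\op+\|V\|_\op\le C\sqrt M\}$, which contains $m$ with probability tending to one by Jensen's inequality. We obtain a $2c_1$-Lipschitz map $m_1$ with $\E_\xi|m-m_1|^2\le C\delta_1d$ for large $M$.

\emph{(vi) Smoothing.} Put $m_2(\xi)=\E_G\,m_1(e^{-\tau}\xi+\sqrt{1-e^{-2\tau}}\,G)$. The Jacobian $J$ of $m_1$ has rank at most $d$, so $\E_\xi|m_1-m_2|^2\le\tau\,\E_\xi\|J\|_F^2\le4\tau c_1^2d$. By Gaussian integration by parts, $\sum_kp_kH_k$ is a constant $C_\tau$ times $\E_G[J^\top p\,G^\top]$. For a unit vector $e$, the matrix with rows $H_ke$ is $C_\tau\E_G[Je\,G^\top]$. Bessel's inequality bounds both Frobenius norms, which gives (\ref{eq:tame}). Since $\E_\xi m=0$, we may take $\tilde m=m_2-\E_\xi m_2$, with $\delta_1$ and then $\tau$ small.
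\end{proof}

Since $|m-\tilde m|\le C\sqrt d$, the Cauchy--Schwarz inequality and the operator norm bounds give
\begin{equation}\label{eq:prod}
\E_\xi\|\hat U\hat V^\top-\tilde U\tilde V^\top\|_F^2\le C\sqrt\delta\,RN,\qquad \E_\xi\|\hat U^\top\hat U-\tilde U^\top\tilde U\|_F^2\le C\sqrt\delta\,RM^2 ,
\end{equation}
and likewise for $V$, with $C$ independent of $\delta$.

\subsection{Step 2: projections of tame products are Gaussian}

\begin{lemma}\label{lem:clt}
Let $\Psi$ be a $c$-tame map into $\RR^{3d}$ that does not depend on $A$. Let $\mathbf K=\operatorname{diag}(a_1K,a_2K,a_3K)$ with fixed real $a_i$. The distance from the law of $Q=\frac12\Psi^\top\mathbf K\Psi$, given $A$, to the set of Gaussian laws tends to zero in probability, uniformly in $\Psi$.
\end{lemma}

\begin{proof}
Chatterjee's second-order Poincar\'e inequality \cite[Theorem 2.2]{chatterjee} bounds the total variation distance from $Q$ to the Gaussian with the same mean and variance by
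\[
2\sqrt5\;(\E_\xi|\nabla Q|^4)^{1/4}\,(\E_\xi\|\nabla^2Q\|_\op^4)^{1/4}\big/\Var Q .
\]
If the variance is small, $Q$ is close to a constant. It is therefore enough to bound the first factor and to prove that $\E\|\nabla^2Q\|_\op^4\to0$.

The Gaussian Poincar\'e inequalities in $L^2$ and $L^4$ give $\Cov\Psi\preceq c^2I$ and, for every matrix $B$,
\begin{equation}\label{eq:hw}
\E_\xi|B\Psi|^4\le C\|B\|_F^4,\qquad \E_\xi\big(\Psi^\top B\Psi-B\cdot\Cov\Psi\big)^4\le C\|B\|_F^4 .
\end{equation}
Let $p=\mathbf K\Psi$, and let $J$ be the Jacobian of $\Psi$. Then $\nabla Q=J^\top p$ has a bounded fourth moment, and
\[
\nabla^2Q=J^\top\mathbf KJ+H(p),\qquad H(p)=\sum_kp_kH_k .
\]
The first term has norm at most $C\|K\|_\op$. For the second, let $\mathsf T_{ijkl}=\Tr(H_iH_jH_kH_l)$ and $\mathsf H=\sum_kH_k\otimes H_k$. By (\ref{eq:tame}),
\[
\|\mathsf H\|_\op\le\Big\|\sum_kH_k^2\Big\|_\op\le c^2,\qquad \|\mathsf H\|_F^2=\sum_{k,l}(H_k\cdot H_l)^2\le3d\,c^4 .
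\]
Hence $|\mathsf T|^2=\Tr\mathsf H^4\le3d\,c^8$. Let $p'=\mathbf K'\Psi$ come from an independent copy $A'$. For every $\xi$,
\[
\E_A\Tr H(p)^4=\mathsf T\cdot\E_A\,p^{\otimes4}\le C\big(d\;\E_{A,A'}(p\cdot p')^4\big)^{1/2}.
\]
Now apply (\ref{eq:hw}) with $B=\mathbf K\mathbf K'$. The mean $B\cdot\Cov\Psi$ is bounded, and by (\ref{eq:K}) its second moment over $A'$ is at most $C/N$. Also $\|KK'\|_F^2\le2\|K\|_\op^2$ and $\E_{A'}\|KK'\|_F^2\le C/d$. Therefore
\[
d\;\E(p\cdot p')^4\le C\big(d/N+\E\|K\|_\op^2\big)\to0 .\qedhere
\]
\end{proof}

Apply this lemma to $\Psi=(x,\tilde m,h)$. By isotropy, (\ref{eq:fact}) and (\ref{eq:prod}), the form $\frac12\tilde m^\top K\tilde m$ approximates $\omega$ in probability when $M\to\infty$ and then $\delta\to0$. The variables $z$, $\omega$ and $z_h=\frac12h^\top Kh$ are centred and have bounded fourth moments. The Cram\'er--Wold device thus gives:
\begin{equation}\label{eq:joint}
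\parbox{0.82\textwidth}{the distance between the law of $(z,\omega,z_h)$ given $(A,\A)$ and the centred Gaussian law with the same covariance tends to zero in probability.}
\end{equation}

\subsection{Step 3: from the mean to the whole posterior}
Statement (\ref{eq:joint}) describes $z$ given $\omega$, whereas we need $z$ given all the data. The point is that tilting the posterior by $e^{\theta z}$ gives the true posterior of a contiguous model.

\begin{proof}[Proof of Proposition \ref{prop:cav}]
Let $v_\eps(A,\A)=\E[(z-\omega)^2|A,\A]$. By regularity, $v_\eps-v_{\eps+|\theta|\|K\|_\op}\to0$ in probability for every $\theta$. We may therefore work along a deterministic sequence $(A,\A)$ on which these differences (for rational $\theta$), the norm $\|K\|_\op$ and the distance in (\ref{eq:joint}) tend to zero. Passing to a subsequence, assume that the covariances converge, and let $v=\lim v_\eps(A,\A)$.

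Let $\Pi=\eps I-\theta K$. Define a model $\PP_\theta$ in which $h=\Pi x+\Pi^{1/2}G$, everything else being unchanged. The likelihood of $x$ is multiplied by $e^{\theta z}$, so the posterior mean of $z$ under $\PP_\theta$ is
\[
\omega_\theta=\langle ze^{\theta z}\rangle/\langle e^{\theta z}\rangle .
\]
Since $\Pi\preceq(\eps+|\theta|\|K\|_\op)I$, we have
\begin{equation}\label{eq:risk}
\E_\theta(z-\omega_\theta)^2\ge v-o(1).
\end{equation}
Put $\zeta=z-z_h/\eps^2$, which has variance $2/\eps+1/\eps^2$. Under $\PP$, the coordinates of $h$ are independent and $h^\top K^2h\to2(\eps+\eps^2)$ in probability. Expanding in $K$ gives
\[
\log\frac{\mathrm d\PP_\theta}{\mathrm d\PP}=\theta z-\frac12h^\top\Big(\Pi^{-1}-\frac I\eps\Big)h-\frac12\log\det\frac\Pi\eps=\theta\zeta-\frac{\theta^2}2\Var\zeta+o_\PP(1).
\]
By (\ref{eq:joint}) and Le Cam's first and third lemmas \cite[Chapter 6]{vdv}, the two models are mutually contiguous. Under $\PP_\theta$, the pair $(z,\omega)$ has the same Gaussian limit, with its mean shifted by $\theta$ times its covariance with $\zeta$. Since $z_h$ is a function of the data, $\Cov(z-\omega,\zeta)=\Cov(z-\omega,z)\to v$. Hence $z-\omega-\theta v$ converges to $\NN(0,v)$ under $\PP_\theta$.

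Clip $\omega$ at a large constant and add $\theta v$. The limiting risk of this estimator under $\PP_\theta$ is arbitrarily close to $v$. By (\ref{eq:risk}) and Pythagoras' theorem, it is arbitrarily close to $\omega_\theta$ in $L^2(\PP_\theta)$. Thus $\omega_\theta-\omega\to\theta v$ in $\PP_\theta$-probability, and by contiguity in $\PP$-probability. The convergence is locally uniform in $\theta$, because $\omega_\theta$ is monotone. Integrating in $\theta$ gives
\[
\langle e^{\theta(z-\omega)}\rangle\to e^{\theta^2v/2}.
\]
So $\mu_A$ approaches $\NN(\omega,v_\eps(A,\A))$, and $\Var\mu_A-v_\eps(A,\A)\to0$. The last convergence holds in $L^1$, since $z$ has a bounded fourth moment.

It remains to remove the dependence on the pool. Build a second system from the same pool, with labels $1-\beta_l$ and with an independent signal and independent noises. Its posterior variance is also close in $L^1$ to $v_\eps(A,\A)$. Since $t\le\frac12$, the two systems use disjoint, hence independent, parts of the marked Poisson process. The two posterior variances are thus independent given $A$, identically distributed and close in $L^1$. Each is therefore close to its conditional mean $v(A)$. The statement on $\omega$ follows from (\ref{eq:joint}).
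\end{proof}

\section{Asymptotic analysis}\label{sec:asym}

We first solve the Gaussian denoising problem, and then exchange the measurements for Gaussian observations. Since the ensemble has no symmetry, $v(A)$ may depend on $A$, and anisotropic observations cannot be avoided. The following inequality, in the spirit of \cite{zf}, controls them.

\begin{lemma}\label{lem:aniso}
Let $T$ be a square-integrable random vector, and let $\mathcal V(r)=\E\Cov(T|\sqrt r\,T+Z)$. Let $E_r$ be the spectral projection of $S\succeq0$ on $(r,\infty)$. Then
\[
I(T;S^{1/2}T+Z)\ge\frac12\int_0^\infty\Tr\big(E_r\mathcal V(r)\big)\,\mathrm dr .
\]
\end{lemma}

\begin{proof}
Differentiate along the path $S_r=\min(S,r)$, whose derivative is $E_r$. Since $S_r\preceq rI$, the expected posterior covariance at $S_r$ is at least $\mathcal V(r)$.
\end{proof}

We also need a truncation. Let $\Lambda^B_U$ be defined as $\Lambda_U$ with $r\le B$. It equals $\Lambda_U$ up to $q=1-2i_U'(B)$, and is affine with slope $B/2$ beyond. Hence
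\begin{equation}\label{eq:trunc}
\text{$\min\Phi$ is unchanged by $\Lambda\to\Lambda^B$ when }B\ge\frac{2\alpha j'(0)+\lambda}{\min(\gamma_U,\gamma_V)} .
\end{equation}

\subsection{Gaussian denoising}

\begin{proposition}\label{prop:den}
Locally uniformly in $\lambda\ge0$,
\[
F(0,\lambda I,0,0)\to f(\lambda):=\min_{q_U,q_V}\Big\{\frac\lambda2(1-q_Uq_V)+\gamma_U\Lambda_U(q_U)+\gamma_V\Lambda_V(q_V)\Big\}.
\]
\end{proposition}

\begin{proof}
Let $S$ act by $(U,V)\mapsto(US_U,VS_V)$, with $R\times R$ matrices $S_U,S_V\succeq0$. Write $F_0(\lambda,S,\eps)=F(0,\lambda I,S,\eps)$. Put
\[
Q_U=\E\hat U^\top\hat U/M,\qquad Q_V=\E\hat V^\top\hat V/P,\qquad q=\E\|\langle X\rangle\|_F^2/N .
\]
Then $\partial_\lambda F_0=(1-q)/2$. The derivative in a bounded direction $\dot S_U$ is $\frac{\gamma_U}2\tr\dot S_U(I-Q_U)+o(1)$, and likewise for $V$. At regular parameters,
\begin{equation}\label{eq:qq}
q=\tr Q_UQ_V+o(1).
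\end{equation}
Indeed, (\ref{eq:fact}) and isotropy give $q=\E\tr(\hat U^\top\hat U\hat V^\top\hat V)/N+o(1)$. By the Poincar\'e inequality, the variances of the entries of $\tilde U^\top\tilde U/M$ sum to at most $Cc^2R^2/M=o(R)$. So (\ref{eq:prod}) gives $\E\|\hat U^\top\hat U/M-Q_U\|_F^2=o(R)$, which proves (\ref{eq:qq}).

\emph{Lower bound.} Choose $\eps\in[\eta,2\eta]$ such that $(\lambda,0,\eps)$ is $(3/\eta)$-regular. The function $F_0$ is jointly concave in $(\lambda,S)$, so it lies below its tangent plane there. By Lemma \ref{lem:aniso} applied to each row,
\[
F_0(0,S,\eps)\ge\gamma_U\tr i_U(S_U)+\gamma_V\tr i_V(S_V)-o(1).
\]
Let $S_U$ have the eigenvectors of $Q_U$, and eigenvalues that attain the suprema defining $\Lambda^B_U$. Choose $S_V$ likewise. We obtain
\[
F_0(\lambda,0,\eps)\ge\frac\lambda2(1-\tr Q_UQ_V)+\gamma_U\tr\Lambda^B_U(Q_U)+\gamma_V\tr\Lambda^B_V(Q_V)-o(1).
\]
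If $(e_k)$ and $(e_l')$ are the two eigenbases, the right side is an average of the truncated scalar potential over pairs of eigenvalues, with weights $(e_k\cdot e'_l)^2/R$. By (\ref{eq:trunc}) it is at least $f(\lambda)-o(1)$.

\emph{Upper bound.} Fix $(q_U,q_V)$, and let bars denote averages over $\eps\in[\eta,2\eta]$. Both $Q_U$ and $Q_V$ are nondecreasing in $\eps$, so $\overline{\tr Q_UQ_V}\ge\tr\bar Q_U\bar Q_V$. Letting $C_0\to\infty$ after $M\to\infty$ in (\ref{eq:qq}), we get $\bar q\ge\tr\bar Q_U\bar Q_V-o(1)$ uniformly. For $s\in[0,1]$, follow the path $(\lambda(1-s),S(s))$ with
\[
S(0)=0,\qquad \dot S_U=\lambda\bar Q_V/\gamma_U,\qquad \dot S_V=\lambda q_UI/\gamma_V .
\]
It exists by Peano's theorem. Along it, $\mathrm d\bar F_0/\mathrm ds\ge-\frac\lambda2(1-q_U)(1-\tr\bar Q_V)-o(1)$.

At $\lambda=\eps=0$, the information for $S$ is at most that for its diagonal part. This follows from concavity, because the gradient at a diagonal $S$ is diagonal. Put $w=\int_0^1\tr\bar Q_V\,\mathrm ds$. Using $i_U(r)\le\Lambda_U(q_U)+r(1-q_U)/2$, and the same bound for $V$, we find
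\begin{align*}
F_0(\lambda,0,0)\le{}&\gamma_U\Lambda_U(q_U)+\gamma_V\Lambda_V(q_V)+O(\eta)+o(1)\\
&+\frac\lambda2\big[w(1-q_U)+q_U(1-q_V)+(1-q_U)(1-w)\big].
\end{align*}
The bracket equals $1-q_Uq_V$. Since $F_0$ is $\frac12$-Lipschitz in $\eps$ and in $\lambda$, letting $\eta\to0$ concludes the proof.
\end{proof}

For $v\in[0,1]$, define
\[
\lambda_v=2\alpha j'(v),\qquad g(v)=\alpha j(v)-\tfrac12\lambda_vv+f(\lambda+\lambda_v).
\]
By concavity, $\alpha j(v)+\lambda_v(v'-v)/2\ge\alpha j(v')$, with equality at $v'=v$. Hence
\begin{equation}\label{eq:g}
\min g=\min\Phi .
\end{equation}
Let $I_M$ be the normalized information in Theorem \ref{thm:main}. It differs from $F(\frac12,\lambda I,0,0)$ by $O(\kappa)+o(1)$. Likewise, the values of $F$ at $t=\kappa$ and $t=0$ differ by $O(\kappa)$. The constants in $O(\kappa)$ and $O(\eta)$ depend only on $\alpha$ and the channel.

\subsection{Upper bound on the mutual information}
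Fix $v$, and follow the path $t=(1-s)/2$, $\Sigma=(\lambda+s\lambda_v)I$, $S=0$, for $0\le s\le1-2\kappa$. At regular parameters, (\ref{eq:dt}), Proposition \ref{prop:cav} and the concavity of $j$ give
\[
-\frac{\mathrm dF}{\mathrm ds}=\E\Big[\alpha j(v(A))-\frac{\lambda_v}2v(A)\Big]+o(1)\le\alpha j(v)-\frac{\lambda_v}2v+o(1).
\]
The derivative is bounded, so the inequality holds for every $s$ after averaging over $\eps\in[\eta,2\eta]$. Integrating and using Proposition \ref{prop:den}, we get $I_M\le g(v)+O(\kappa+\eta)+o(1)$. By (\ref{eq:g}), $\limsup I_M\le\min\Phi$.

\subsection{Lower bound on the mutual information}\label{sec:lower}
The path must now adapt to $v(\cdot)$, and could remain on a phase transition. We use finite steps, each starting from a regular point. This requires a one-sided bound on second derivatives, which is the purpose of the smooth step $\chi$.

\paragraph{Semiconcavity.} Let $\sigma_l$ be the input of the $l$-th channel, so that $y_l=\varphi(\sigma_l,w_l)$. Write all the Gaussian observations together as $T+Z$. With primes for quantities computed from an independent signal,
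\begin{equation}\label{eq:ham}
F=-\frac1d\,\E\log\E'e^{-\mathcal H},\qquad \mathcal H=\sum_l\log\frac{W(y_l|\sigma_l)}{W(y_l|\sigma_l')}+\frac12|T-T'|^2+Z\cdot(T-T').
\end{equation}
When $\sigma_l$ and $T$ depend smoothly on a parameter, it follows that
\[
\dot F=\E\langle\dot{\mathcal H}\rangle/d,\qquad \ddot F\le\E\langle\ddot{\mathcal H}\rangle/d .
\]
Under $\E\langle\cdot\rangle$, the primed signal has the law of the true one. For any function $\phi$ of the signal, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\big|\E\langle Z\cdot(\phi-\phi')\rangle\big|=\big|\E\Tr\Cov(\phi,T|D,\A)\big|\le\big(\E|\phi|^2\,\E|T|^2\big)^{1/2}.
\end{equation}
Consider a line $(t-s/2,\Sigma+s\dot\Sigma)$, $s\ge0$, with $\Sigma\succeq\eta I$ and $\dot\Sigma\succeq0$ bounded. The square root of $\Sigma+s\dot\Sigma$ has two bounded derivatives in operator norm. So $T$, $\dot T$ and $\ddot T$ have mean squares $O(d)$. The second derivative of the $l$-th term of $\mathcal H$ is at most $C(1+z_l^2+z_l'^2)$. Hence $\ddot F\le C_{\kappa,\eta}$, uniformly in $M$ and $\eps$.

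\paragraph{The path.} For a bounded function $b(A)\ge0$, put $\Sigma[b]=N\,\E[b(A)\,A\otimes A]$, where $A$ is viewed as a vector of $\RR^N$. Then $\Sigma[1]=I$, and the derivative of $F$ in the direction $\Sigma[b]$ is $\frac12\E\,b(A)v(A)$.

Fix an integer $n$, and let $\tau=(1-2\kappa)/n$ and $t_k=(1-k\tau)/2$. We keep $S=0$, and start from $\Sigma_0=(\lambda+\eta)I$ and $\eps_{-1}=\eta$. At step $k$, choose $\eps_k\in[\eps_{k-1},\eps_{k-1}+\tau^2]$ such that $(t_k,\Sigma_k,0,\eps_k)$ is $(3/\tau^2)$-regular. Let $F_k$ and $v_k(A)$ be the values at this point, and set
\[
b_k(A)=\lambda_{v_k(A)},\qquad \Sigma_{k+1}=\Sigma_k+\tau\Sigma[b_k].
\]
Semiconcavity, (\ref{eq:dt}) and Proposition \ref{prop:cav} give
\begin{equation}\label{eq:step}
F_k-F_{k+1}\ge\tau\,\E\big[\alpha j(v_k)-\tfrac12b_kv_k\big]-C_{\kappa,\eta}\tau^2-o(1).
\end{equation}

\paragraph{The end point.} Uniformly over bounded $b\ge0$, we have
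\begin{equation}\label{eq:end}
F(0,\Sigma[b],0,0)\ge\tr f(\Sigma[b])-o(1)\ge\E f(b(A))-o(1).
\end{equation}
For the first inequality, apply Lemma \ref{lem:aniso} to $X$. The operator $\mathcal V(r)$ lies between $0$ and $I$, and commutes with permutations of rows and of columns. By Schur's lemma it is scalar on the matrices with zero row and column sums, a space of codimension $M+P-1=o(N)$. We may thus replace it by $(\tr\mathcal V(r))I$, and use the I-MMSE relation and Proposition \ref{prop:den}.

For the second inequality, let $e$ be a unit eigenvector of $\Sigma[b]$. Its eigenvalue is the average of $b(A)$ with the probability weight $N(A\cdot e)^2$. Apply Jensen's inequality to the concave function $f$, and sum over an eigenbasis, using $\|A\|_F=1$.

Since $f$ is concave and nonnegative, (\ref{eq:end}) gives $F_n\ge\tau\sum_{k<n}\E f(\lambda+b_k)-o(1)$. Summing (\ref{eq:step}), we obtain
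\[
I_M\ge\tau\sum_{k<n}\E\,g(v_k(A))-C_{\kappa,\eta}\tau-O(\kappa+\eta)-o(1).
\]
By (\ref{eq:g}), the first term is at least $(1-2\kappa)\min\Phi$. Let $M\to\infty$, then $n\to\infty$, then $\kappa,\eta\to0$. This proves Theorem \ref{thm:main} for smooth models. Appendix \ref{app} gives the general case.

\subsection{The optimal error}
\begin{proof}[Proof of Corollary \ref{cor:mmse}]
The normalized information is concave in $\lambda$, with derivative $\MMSE(\lambda)/2$. Its limit $\mathcal F(\alpha,\lambda)=\min\Phi$ is continuous and concave, and its right derivative at $\lambda=0$ is $v_*/2$. The first claim follows from the convergence of derivatives of concave functions.

Let $\delta_L(\lambda)$ be the information brought by one more measurement. It is nonincreasing in $L$. At a point of differentiability, we therefore have $\delta_L(0)\to\partial_\alpha\mathcal F(\alpha,0)$. Also, for every $s>0$,
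\[
\liminf\delta_L(\lambda)\ge\big(\mathcal F(\alpha+s,\lambda)-\mathcal F(\alpha,\lambda)\big)/s .
\]
Thus the quantity
\[
\delta_L(0)-\delta_L(\lambda)=I\big(y_{L+1};Y^\lambda\,\big|\,y_1,\dots,y_L,A_1,\dots,A_{L+1}\big)
\]
tends to zero when $M\to\infty$ and then $\lambda\to0$. For additive noise of finite variance, $y_{L+1}^2$ is uniformly integrable (see Appendix \ref{app}). By Pinsker's inequality, the predictive means of $y_{L+1}$ with and without $Y^\lambda$ are then close in $L^2$. By isotropy, their squared distance is $\MMSE(0)-\MMSE(\lambda)$.
\end{proof}

\section{Case study}\label{sec:case}

We take the case study of \cite{thesis}, with normalized priors. Let $y=z+\sqrt\Delta\,G$, so that $j(v)=\frac12\log(1+v/\Delta)$. Let $p_U=(1-\rho_U)\delta_0+\rho_U\NN(0,1/\rho_U)$ with $0<\rho_U\le1$, and likewise for $V$. The counting bound is $\alpha_c=\gamma_U\rho_U+\gamma_V\rho_V$.

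\begin{corollary}\label{cor:case}
Assume (\ref{eq:scale}) and (\ref{eq:ens}). There are constants $C,c>0$, depending neither on the ensemble nor on $\Delta\in(0,1]$, such that
\[
\limsup\MMSE(0)\le C\Delta\quad\text{if }\alpha>\alpha_c,\qquad \liminf\MMSE(0)\ge c\quad\text{if }\alpha<\alpha_c .
\]
For Gaussian factors and $M=P$, for all $\alpha,\Delta>0$,
\begin{equation}\label{eq:closed}
\MMSE(0)\to1-\Big(\alpha-\sqrt{(\alpha-1)^2+\Delta}\Big)_+^2 .
\end{equation}
\end{corollary}

\begin{proof}
Revealing whether $u=0$ shows that $i_U(r)=\frac{\rho_U}2\log(1+r)+O(1)$. Hence $\Lambda_U(q)=-\frac{\rho_U}2\log(1-q)+O(1)$. At fixed $v$, both $1-q_U$ and $1-q_V$ are at most $v$, and both can be taken at least $v/2$. The minimum of $\Phi$ at fixed $v$ is therefore
\[
\frac\alpha2\log\Big(1+\frac v\Delta\Big)+\frac{\alpha_c}2\log\frac1v+O(1).
\]
If $\alpha>\alpha_c$, comparison with $v=\Delta$ gives $v_*\le C\Delta$. If $\alpha<\alpha_c$, comparison with $v=1$ gives $v_*\ge c$. Corollary \ref{cor:mmse} concludes, the exceptional values of $\alpha$ being covered by monotonicity in $L$.

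For Gaussian priors, $\Lambda(q)=\sum_{k\ge2}q^k/2k$, so the minimum has $q_U=q_V=q$. The derivative of $\Phi(q,q)$ has the sign of $(\alpha-1)^2+\Delta-(q-\alpha)^2$ on $(0,1)$. This gives a unique minimizer and (\ref{eq:closed}).
\end{proof}

In particular, (\ref{eq:closed}) is the optimal error of noisy completion of square matrices with Gaussian factors whenever $1\ll R\ll M$. Estimation becomes possible at $\alpha=(1+\Delta)/2$.

\section*{Conclusion and perspectives}

At sublinear rank, the replica formula of matrix compressed sensing is exact for all ensembles satisfying (\ref{eq:ens}). This proves the equivalence with matrix completion at diverging, sublinear rank. It also shows that fast structured operators satisfying (\ref{eq:ens}) lose no information, to leading order, compared with Gaussian ones.

\subsection*{Open problems}
\paragraph{The easy phase.} We do not show that message passing reaches its state evolution fixed point for all these ensembles. Our results do not locate the boundary between the easy and hard phases.

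\paragraph{Deterministic sampling.} The proof uses that a new measurement is drawn afresh from an ensemble. It would be interesting to know which deterministic subsets of a basis obey the same formula.

\appendix
\section{Removing the smoothness assumptions}\label{app}

Under (\ref{eq:ens}), $z=A\cdot X$ converges in law to $\NN(0,1)$. For bounded priors this is de Jong's theorem for quadratic forms with zero diagonal and vanishing operator norm \cite{dejong}. The general case follows by $L^2$ approximation of the priors. Since $\E z^2=1$, the variables $z^2$ are uniformly integrable.

Each of the five modifications below changes $I_M$ (as $M\to\infty$) and $\min\Phi$ by arbitrarily small amounts. The first three change $j$ by a uniformly small amount, through the same inequalities applied to the scalar problem. In particular, $j$ is continuous and the minimum of $\Phi$ is attained.

\begin{enumerate}
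\item \emph{Finite output.} Quantize $y$ with a generating, increasing sequence of finite partitions, and write $W_k,\nu_k$ for the quantized laws. The information lost is at most $L\,\E\delta_k(z)$, where
\[
\delta_k(z)=\KL(W(\cdot|z)\|\nu)-\KL(W_k(\cdot|z)\|\nu_k)
\]
is the mean divergence from $\nu$ within a cell. By admissibility, $\E\delta_k(z)\to\E\delta_k(G)$. This limit tends to zero as $k\to\infty$, by dominated convergence.

\item \emph{Smooth dependence on $z$.} Suppose two channels with $n$ outputs can be coupled so that their outputs differ with probability at most $p\le\frac12$. By Fano's inequality, the conditional entropies of $(y_l)$ with and without the signal both change by at most $L(h_2(p)+p\log n)$, where $h_2$ is the binary entropy. We may therefore replace the channel, by approximation in $L^1(\NN(0,1))$, with one that is smooth in $z$ and constant outside a compact set.

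\item \emph{Smooth output.} Represent the $n$ outputs by smooth densities with disjoint supports in $[0,1]$. Then replace the output by a uniform variable with probability $p$. This loses at most $L(h_2(p)+p\log n)$, and the channel is now smooth.

\item \emph{Smooth priors.} Write each prior as the image of $\NN(0,1)$ under a function. Approximate it within $\delta$ in $L^2$ by a function of the smooth class with mean zero and variance one, and interpolate linearly. Use (\ref{eq:ham}) with the underlying Gaussian variables as the signal. The identity $\dot F=\E\langle\dot{\mathcal H}\rangle/d$ and (\ref{eq:ibp}) give $|\dot F|\le C\delta$. The same computation shows that $i_U$ and $i_V$ change by $O(\delta)$ on $[0,B]$. By (\ref{eq:trunc}), so does $\min\Phi$.

\item \emph{Unit norm.} Let $\tilde A$ have the law of $A/\|A\|_F$ under the measure with density $\|A\|_F^2$. It satisfies (\ref{eq:ens}) and has norm one. Since $\E\|A\|_F^2=1$, we have $\|A\|_F^2\to1$ in $L^1$. So we can couple the two with $A=\|A\|_F\tilde A$ except with probability $o(1)$. The exceptional measurements carry information $o(d)$. For the others, interpolating the scale in (\ref{eq:ham}) costs at most $CL\,\E\big|\|A\|_F-1\big|=o(d)$.
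\end{enumerate}
The resulting model is smooth, and Theorem \ref{thm:main} follows. \qed

\end{document}
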